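# The Generalized Bradley-Terry Model: A Sharp Threshold for Determining Individual Skill from Random Teams of Comparable Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Bradley-Terry model describes games between teams whose strengths are sums of individual skills. We ask when the winning probabilities of the scheduled comparisons determine these skills up to scale. Our main result concerns $k$ individuals and independent random comparisons with team sizes between $t$ and $2t$, for any $t$. With probability tending to one, they determine all positive skill vectors simultaneously once everyone has played and there are $(1+o(1))k$ comparisons. Both requirements are necessary, apart from the $o(1)$ term.

For a given design, deciding this simultaneous property is $\forall\mathbb R$-complete. For generic skills, identifiability is equivalent to a partition condition that can be checked in polynomial time. Under this condition, generic skills and sufficiently accurate data give a likelihood with exactly one stationary point. We also show that random dense and sparse codes with $(1+\delta)k$ binary problems recover class probabilities with an error amplification independent of $k$.

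## 1 Introduction

In the Bradley-Terry model [4, 20], individual $i$ beats individual $j$ with probability $\pi_i/(\pi_i+\pi_j)$. Huang, Lin and Weng [9] extended it to teams. A *design* on $[k]=\{1,\dots,k\}$, $k\ge2$, is a list of $m$ pairs of disjoint nonempty teams $I_i^+,I_i^-$. Write $I_i=I_i^+\cup I_i^-$ and $u(I)=\sum_{s\in I}u_s$. For a positive skill vector $\pi$, their model is

$$P(I_i^+\text{ beats }I_i^-)=P_i(\pi):=\frac{\pi(I_i^+)}{\pi(I_i)}.\tag{1}$$

A design *determines* $\pi$ if every positive $p$ with $P(p)=P(\pi)$ is a multiple of $\pi$. It is *universal* if it determines every positive $\pi$. Universality is what multi-class probability estimation requires. There the design is an error-correcting code, chosen once, and $\pi$ is a vector of class probabilities that changes with each test instance.

For paired individuals, both properties say that the comparison graph is connected. A random graph becomes connected, with high probability, when its last isolated vertex disappears [3]. Much less is known for teams. The asymptotic distribution in [9] involves the inverse of an information matrix, but no condition for invertibility is given. The algorithm of [9] is shown to reach stationary points. Global optimality is proved in [10] for paired individuals and for comparisons involving everyone, and neither case covers doubles or the "sparse" code of [1].

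In this paper, we find the threshold at which a random design becomes universal. There are two evident obstructions: an individual who has not played, and fewer than $k-1$ comparisons. Theorem 4 shows that, up to $o(k)$ extra comparisons, these are the only ones. It holds whenever the team sizes lie in a range $[t,2t]$, from singles to teams of size $k/2$. If a comparison involves $\ell$ individuals on average, the threshold is

$$(1+o(1))\max\{k,\ k\ln k/\ell\}.$$

The difficulty is that a pair of indistinguishable skill vectors may be chosen after the design is seen. Such a pair spans a plane, and planes in $\mathbb R^k$ form a family of dimension $2k-4$. A dimension count of the kind used in phase retrieval [2] would therefore call for about $2k$ comparisons. We reach $k$ by using positivity: for large teams, the vector $P(p)$ can be approximately described with $o(k)$ bits, however unequal the skills are.

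The closest earlier result we know is in rigidity theory. Montgomery, Nenadov, Portier and Szabó [15] prove that a random graph determines all configurations of distinct points on a line from their distances as soon as its minimum degree is two. Our separation of vectors into spread and non-spread ones follows work on random matrices [12, 17].

Sections 2 and 3 treat arbitrary designs. Section 4 proves the threshold, and Section 5 applies it to multi-class probability estimates.

## 2 Identifiability of the Generalized Model

For $y\in[0,1]^m$, let $M(y)$ be the $m\times k$ matrix whose rows act by

$$M_i(y)u=u(I_i^+)-y_i\,u(I_i)=(1-y_i)\,u(I_i^+)-y_i\,u(I_i^-).$$

For positive $p$,

$$M_i(y)p=p(I_i)\,(P_i(p)-y_i),\qquad \nabla P_i(p)=M_i(P(p))/p(I_i).\tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Lemma 1.** *A design determines $\pi$ if and only if $M(P(\pi))$ has rank $k-1$.*

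*Proof.* By (2), $P(p)=P(\pi)$ if and only if $p$ lies in the kernel of $M(P(\pi))$. This kernel contains $\pi$. If it also contains a vector $u$ not proportional to $\pi$, then $\pi+\varepsilon u$ is a second positive solution for small $\varepsilon$. ∎

With $n_i>0$ games in comparison $i$, the Fisher information is $\sum_i n_i\nabla P_i^{\top}\nabla P_i/(P_i(1-P_i))$. By (2) it has the same kernel as $M(P(\pi))$. Hence it is nonsingular on $\{u:u([k])=0\}$, as [9, Theorem 2] requires, exactly when the design determines $\pi$.

The answer can depend on $\pi$. The three comparisons $\{1\}$ vs. $\{2\}$, $\{3\}$ vs. $\{4\}$ and $\{1,3\}$ vs. $\{2,4\}$ determine $\pi$ if and only if $\pi_1/\pi_2\ne\pi_3/\pi_4$.

### 2.1 Generic Skills

For $J\subset[m]$, let $M_J$ consist of the rows in $J$. Call $\pi$ *generic* if, for every $J$, the rank of $M_J(P(\pi))$ is the largest attained by any positive vector. The rows $p(I_i)M_i(P(p))$ are linear in $p$, so almost every $\pi$ is generic. Let $d(J)$ be the dimension spanned by the indicator vectors of the teams $I_i^+,I_i^-$ with $i\in J$.

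**Theorem 1.** *A design determines a generic $\pi$ if and only if*

$$\sum_l\,(d(J_l)-1)\ge k-1\quad\text{for every partition }\{J_l\}\text{ of }[m]\text{ into nonempty parts}.\tag{3}$$

*If (3) fails, the design determines no positive vector. Condition (3) can be checked in deterministic polynomial time.*

*Proof.* This is an application of a theorem of Lovász [13], proved in full in [16]. For nonzero subspaces $F_1,\dots,F_m$ of $\mathbb R^k$ and $p$ outside a proper algebraic set,

$$\dim\sum_i(F_i\cap p^\perp)=\min_{\{J_l\}}\sum_l\Big(\dim\sum_{i\in J_l}F_i-1\Big).$$

The minimum is computable in polynomial time [6, 16]. Let $F_i$ be spanned by the indicators of $I_i^+$ and $I_i^-$. Then $F_i\cap p^\perp$ is spanned by $M_i(P(p))$, so the minimum equals the largest rank of $M(P(p))$. Now apply Lemma 1. ∎

### 2.2 All Skills

No similarly efficient test should be expected for universality. Recall that $\exists\mathbb R\supset\mathrm{NP}$ is the class of problems reducible to the solvability of real polynomial systems, and $\forall\mathbb R$ is the class of their complements. Quadratic systems are already $\exists\mathbb R$-complete [19]. The next proof encodes arithmetic by geometry in the manner of [14]. A related hardness result for distances on a line is in [7].

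**Theorem 2.** *Deciding whether a design is universal is $\forall\mathbb R$-complete, even if every comparison is one-against-one or two-against-two.*

*Proof.* Given positive $p,p'$, put $v_s=(p_s,p'_s)\in\mathbb R^2$. Then $P_i(p)=P_i(p')$ if and only if $v(I_i^+)$ and $v(I_i^-)$ are parallel. Also, $p$ and $p'$ are proportional if and only if all $v_s$ are parallel. Thus non-universality is in $\exists\mathbb R$.

It is $\exists\mathbb R$-hard to decide whether relations of the forms

$$x=1,\qquad x'=x+1,\qquad x''=xx'$$

have a positive solution. To see this, take a quadratic system and write each variable as a difference of positive ones. Move negative terms across, add one to both sides, and evaluate the sides step by step, using $a+b=b(a/b+1)$. By inserting copies of variables, we may assume that the left side of a relation never occurs on its right. We append the following satisfiable relations in new variables:

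$$g_0=1,\quad g_1=g_0+1,\quad g_0=g_1g_2,\quad g_3=g_2+1,\quad g_4=g_1+1,\quad g_4=g_1g_3.\tag{4}$$

Form three groups of individuals. The first contains $o$ and one individual $x$ for each variable. The second contains $o'$ and one individual $R$ for each product relation. The third is $\{z,z'\}$. Connect each group by a path of singles, and add these doubles:

| Purpose | $I^+$ | $I^-$ |
|---|---|---|
| reference | $\{z,z'\}$ | $\{o,o'\}$ |
| $x=1$ | $\{z,z'\}$ | $\{x,o'\}$ |
| $x'=x+1$ | $\{z,x\}$ | $\{x',o'\}$ |
| $R:\ x''=xx'$ | $\{o,o'\}$ | $\{x',R\}$ |
| $R:\ x''=xx'$ | $\{x,o'\}$ | $\{x'',R\}$ |

Suppose $P(p)=P(p')$, and put $e=v_o$ and $f=v_{o'}$. The singles and the reference comparison give $v_x=\xi_xe$, $v_R=\xi_Rf$ and $v_z=(e+f)/\omega$, with positive $\xi_x,\xi_R,\omega$. If $e$ and $f$ are parallel, then $p$ and $p'$ are proportional.

Otherwise, the remaining doubles say, respectively,

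$$\xi_x=1,\qquad \xi_{x'}=1+\omega\xi_x,\qquad \xi_R=\xi_{x'},\qquad \xi_{x''}=\xi_x\xi_R.$$

The two expressions for $g_4$ in (4) give $1+\omega(1+\omega)=1+2\omega$, so $\omega=1$. Hence $\xi$ solves the system. Conversely, a solution gives a non-proportional pair $p,p'$ by taking $e=(2,1)$, $f=(1,2)$ and $v_z=v_{z'}=e+f$. ∎

## 3 Convergence to the Global Minimum

Let $y_i$ be the fraction of games won by $I_i^+$, and let $n_i>0$ be weights. The objective of [9], including its barrier term, is

$$l_\mu(p)=-\sum_in_i\big(y_i\log P_i(p)+(1-y_i)\log(1-P_i(p))\big)-\mu\sum_s\log\frac{p_s}{p([k])}.\tag{5}$$

A *stationary point* is a positive $p$ with $p([k])=1$ and $\nabla l_\mu(p)=0$. For $\mu>0$, every limit point of the iterative method in [9, Algorithm 2] is such a point [9, Theorem 1]. The function (5) is not convex. Nevertheless, for generic skills and accurate data, condition (3) is all that this method needs.

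**Theorem 3.** *Fix a design satisfying (3), weights $n_i>0$, and a generic $\pi$ with $\pi([k])=1$. There is $\gamma>0$ such that, if $\max_i|y_i-P_i(\pi)|\le\gamma$ and $0\le\mu\le\gamma$, then $l_\mu$ has exactly one stationary point. It is the global minimizer, and it tends to $\pi$ as $(y,\mu)\to(P(\pi),0)$. For $0<\mu\le\gamma$, the method of [9] converges to it from every positive initial point.*

*Proof.* We first note that, for positive probability vectors,

$$P(p^N)\to P(\pi)\quad\text{implies}\quad p^N\to\pi.\tag{6}$$

Indeed, $M(P(p^N))p^N=0$, so every limit point lies in the kernel of $M(P(\pi))$, which is spanned by $\pi$.

Let $(y^N,\mu^N)\to(P(\pi),0)$, and let $p^N$ be corresponding stationary points. Pass to any subsequence on which $P(p^N)$ has a limit $z$, and put $J=\{i:z_i=P_i(\pi)\}$. The matrices $M_J(P(p^N))$ converge to $M_J(P(\pi))$. Since $\pi$ is generic, their ranks eventually equal that of the limit, so their kernels converge. Thus there are $v^N\to\pi$ with $M_J(P(p^N))v^N=0$.

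Dropping the index $N$, stationarity in the direction $v$ reads

$$\sum_{i\notin J}\frac{n_i\,(y_i-P_i(p))\,M_i(P(p))v}{P_i(p)(1-P_i(p))\,p(I_i)}+\mu\sum_s\frac{v_s}{p_s}=\mu k\,v([k]).$$

Each numerator in the first sum tends to $n_i\pi(I_i)(P_i(\pi)-z_i)^2>0$, and each denominator lies in $(0,1]$. The second term is eventually nonnegative, and the right side tends to zero. Hence $J=[m]$. By (6), all stationary points tend to $\pi$.

At $(p,y,\mu)=(\pi,P(\pi),0)$, the Hessian on $\{u([k])=0\}$ is the Fisher information, which is positive definite. So for small $\gamma$, $l_\mu$ is strictly convex on a fixed closed ball about $\pi$ inside the open simplex. This ball contains all stationary points, so there is at most one.

Let $\mathrm{KL}$ denote the divergence between Bernoulli distributions. The barrier term is nonnegative, so $l_\mu(p)\le l_\mu(\pi)$ implies

$$\sum_i n_i\mathrm{KL}(y_i\|P_i(p))\le\sum_i n_i\mathrm{KL}(y_i\|P_i(\pi))-\mu\sum_s\log\pi_s.$$

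The right side tends to zero with $\gamma$. By Pinsker's inequality and (6), this sublevel set lies in the ball for small $\gamma$. Therefore a global minimizer exists, and it is the stationary point. Finally, the iterates of [9] lie in a compact set and have only one possible limit point. ∎

## 4 The Threshold for Random Designs

**Assumption 1.** *For each $k$, we are given an integer $t=t(k)\ge1$ and a distribution on pairs $(a,b)$ with $t\le a,b\le2t$ and $a+b\le k$. Comparisons are generated independently. Each draws $(a,b)$, and then a uniformly random pair of disjoint teams of sizes $a$ and $b$.*

This includes singles, doubles, their mixtures, and $t$-against-$t$ games for every $t\le k/2$. Put $\ell=E(a+b)$. Let $\tau$ be the first time at which every individual has appeared, and let $\tau^*$ be the first time at which the design is universal. "With high probability" (w.h.p.) means with probability tending to one as $k\to\infty$.

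**Theorem 4.** *Under Assumption 1, for every fixed $\delta>0$, w.h.p.*

$$\max\{\tau,\ k-1\}\ \le\ \tau^*\ \le\ \max\{\tau,\ \lceil(1+\delta)k\rceil\}.$$

*Consequently, $\tau^*/\max\{k,\ k\ln k/\ell\}\to1$ in probability. If $\limsup\ell/\ln k<1$, then $\tau^*=\tau$ w.h.p.*

### 4.1 Proof of Theorem 4

We must exclude, for all positive $p$ at once, every kernel vector of $M(P(p))$ that is not a multiple of $p$. The first lemma handles vectors with small support.

**Lemma 2.** *W.h.p., every nonempty $U\subset[k]$ with $|U|\le k/(16t)$ satisfies $|I_i\cap U|=1$ for some $i\le\max\{\tau,k\}$. Moreover, w.h.p., $\tau\le k$ if $t\ge\ln k$, and $\tau=(1+o(1))k\ln k/\ell$ if $t<\ln k$.*

*Proof.* Put $\rho=\ell/k$, so $2t/k\le\rho\le4t/k$. For $|U|=s\le k/(16t)$ and $Z=|I_1\cap U|$, we have $EZ=s\rho$ and $EZ(Z-1)\le4s^2\rho t/k$. Hence

$$P(Z=1)\ge s\rho(1-4ts/k)\ge\tfrac34s\rho,\qquad P(Z\ge2)\le4s^2\rho t/k.$$

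If $t\ge\ln k$, a union bound using the first $k$ comparisons gives failure probability at most

$$\sum_{s\ge1} k^se^{-3s\rho k/4}\le\sum_{s\ge1} k^{-s/2}\to0.$$

The case $s=1$ gives $\tau\le k$.

Now let $t<\ln k$. Put $\omega=\frac12\ln\ln k$ and $m_\pm=\lceil(\ln k\pm\omega)/\rho\rceil$. The expected number of absent individuals is at most $e^{-\omega}$ at time $m_+$, and is $(1+o(1))e^\omega$ at time $m_-$. A comparison misses two given individuals with probability at most $(1-\rho)^2+4\rho t/k$, and $m_-\rho t/k\to0$. The Markov and Chebyshev inequalities therefore give $m_-<\tau\le m_+$ w.h.p.

The expected number of $s$-sets not met exactly once by any of the first $m_-$ comparisons is at most

$$B_s=\frac1{s!}\exp\big(s\omega+4ts^2\ln k/k\big).$$

For $s\ge\sqrt k$, we have $B_s\le(e^{1+\omega}k^{-1/4})^s$, and these terms sum to $o(1)$.

For $s<\sqrt k$ and large $k$, we have $B_s\le e^{(\omega+1)s}/s!$. If $U$ violates the lemma and $\tau\le m_+$, then some comparison $i\le m_+$ meets $U$ at least twice. Sum over this $i$. Omitting it from the first $m_-$ comparisons costs a factor of at most $e^{s\rho}<2$. The contribution is thus at most

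$$\sum_{s<\sqrt k}2m_+\frac{4s^2\rho t}{k}B_s\le\frac{16\ln^2k}{k}\exp(4e^{\omega+1})\to0.\qquad∎$$

Other vectors may have a few very large coordinates, which we remove by clipping. Given $\beta\in(0,1/16]$, put

$$j=\lfloor\beta k/t\rfloor,\qquad\nu=\sqrt{t/k}.$$

For $u\in\mathbb R^k$, let $\sigma(u)$ be the $(j+1)$st largest of the numbers $|u_s|$. Let $\bar u$ be $u$ with its coordinates clipped to $[-\sigma(u),\sigma(u)]$. Call $u$ *centered* if $\sigma(u)>0$ and $\bar u([k])=0$.

**Proposition 1.** *Fix $\delta\in(0,1]$ and $K\ge1$. For every sufficiently small $\beta>0$, there are $c>0$ and an integer $C\ge1$ with the following property. Suppose either that $m=Ck$, or that $t\to\infty$ and $m=\lceil(1+\delta)k\rceil$. Then, with probability at least $1-9/K-o(1)$, every positive $p$ and every centered $u$ satisfy*

$$|M_i(P(p))u|\ge c\,\nu\|\bar u\|\quad\text{for at least }cm\text{ indices }i\le m.\tag{7}$$

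*Proof of Theorem 4.* The skill of an absent individual can be changed freely, and Lemma 1 requires $k-1$ rows. This gives the lower bound.

For the upper bound, take $\delta\le1$ and fix $K$. By passing to subsequences, we may assume that $t$ is constant or $t\to\infty$. In the first case, $\tau\ge Ck$ w.h.p. by Lemma 2. So in both cases, with probability at least $1-9/K-o(1)$, the first $\max\{\tau,\lceil(1+\delta)k\rceil\}$ comparisons have the property in Lemma 2 and contain an initial segment satisfying (7).

Suppose these comparisons give $P(p)=P(p')$. Every vector $u_\alpha=p'-\alpha p$ lies in the kernel of $M(P(p))$. The function $\alpha\mapsto\bar u_\alpha([k])$ is continuous. It is positive at $\alpha=0$ and negative for large $\alpha$, so it vanishes at some $\alpha$.

By (7), this $u=u_\alpha$ is not centered. Hence $\sigma(u)=0$, and the support of $u$ has at most $j\le k/(16t)$ elements. If the support is nonempty, some $I_i$ meets it in exactly one individual $s$. Then $M_i(P(p))u$ equals $(1-P_i(p))u_s$ or $-P_i(p)u_s$, and neither is zero. Therefore $u=0$ and $p'=\alpha p$.

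Since $K$ is arbitrary, the upper bound holds w.h.p. The last two claims follow from the estimates of $\tau$ in Lemma 2. ∎

### 4.2 Four Estimates

**Lemma 3.** *If $m\ge k$, then with probability at least $1-9/K$,*

$$\sum_{i\le m}\big(|u(I_i^+)|+|u(I_i^-)|\big)\le Km\nu\|u\|\quad\text{whenever }u([k])=0.\tag{8}$$

*Proof.* For a unit vector $u$ with zero sum, $E\,u(I_i^+)^2\le2\nu^2$. Symmetrization and the contraction inequality [11] give, with independent random signs $\epsilon_i$,

$$E\sup_u\sum_i|u(I_i^+)|\le\sqrt2\,m\nu+2E\Big\|\sum_i\epsilon_i\mathbf 1_{I_i^+}\Big\|\le\sqrt2\,m\nu+2\sqrt{2mt}\le3\sqrt2\,m\nu.$$

The same holds for $I_i^-$. Apply Markov's inequality. ∎

We use two consequences of (8). For $u([k])=0$ and $\kappa>0$,

$$|u(I_i^+)|+|u(I_i^-)|\le K\nu\|u\|/\kappa\quad\text{for all but at most }\kappa m\text{ indices}.\tag{9}$$

For any $T\subset[k]$, taking $u=\mathbf 1_T-(|T|/k)\mathbf 1$ gives

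$$\sum_{i\le m}\Big|\,|I_i\cap T|-\frac{|I_i||T|}{k}\Big|\le Km\sqrt{t|T|/k}.\tag{10}$$

The next lemma shows that a centered vector often has opposite signs on the two teams. For centered $u$, put $O^\pm=\{s:\pm u_s>\sigma(u)\}$. Then $|O^+|+|O^-|\le j$.

**Lemma 4.** *There is $c_0=c_0(\beta)\in(0,1)$ such that, for every centered $u$ and $\lambda=\nu\|\bar u\|$, a random comparison satisfies*

$$\bar u(I^+)\ge c_0\lambda,\qquad\bar u(I^-)\le-c_0\lambda,\qquad I^+\cap O^-=I^-\cap O^+=\emptyset\tag{11}$$

*with probability at least $c_0$.*

*Proof.* Scale $u$ so that $\sigma(u)=1$, and put $w=\bar u$. Then $|w_s|\le1$ and $w=\pm1$ on $O^\pm$. Also $\lambda^2\ge(j+1)t/k\ge\beta$. Condition on the team sizes $a,b$.

*A sampling estimate.* Let $I$ be a uniform $n$-subset of $V\subset[k]$, where $t\le n\le N=|V|$. Put $Y=w(I)$ and $v=(EY^2)^{1/2}$. Direct calculation gives $EY=n\,w(V)/N$ and $v^2\ge\frac nN(1-\frac nN)\sum_Vw_s^2$. Thus

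$$v\ge\nu^2|w(V)|,\qquad\text{and}\qquad v^2\ge\tfrac14\nu^2\sum_{s\in V}w_s^2\ \text{ if }n\le\tfrac34N.\tag{12}$$

We claim that if $w(V)\ge0$ and $v\ge c'\lambda$, then $P(Y\ge c''\lambda)\ge c''$, where $c''>0$ depends only on $c'$ and $\beta$.

To bound the fourth central moment, we may take $n\le N/2$ by complementation. Let $s_V^2$ be the variance of $w$ on $V$. Then $ns_V^2\le2\operatorname{Var}Y\le2v^2$. Sampling with replacement can only increase the expectation of a convex function of the sum [8], so

$$E(Y-EY)^4\le4ns_V^2+3(ns_V^2)^2\le8v^2+12v^4.$$

Since $v^2\ge c'^2\beta$, we get $EY^4\le Hv^4$ for a constant $H$. Hölder's inequality gives $E|Y|\ge v/\sqrt H$. As $EY\ge0$, the positive part of $Y$ has mean at least $v/(2\sqrt H)$. The Paley-Zygmund inequality now gives $P(Y\ge v/(4\sqrt H))\ge1/(16H)$, proving the claim.

*The first team.* The team $I^+$ avoids $O^-$ with probability at least $1-2\beta\ge1/2$. Given this, it is uniform in $V=[k]\setminus O^-$. Here $w(V)=|O^-|\ge0$ and $a\le2k/3\le3|V|/4$.

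If $|O^-|\ge\|w\|^2/2$, then (12) gives $v\ge\lambda^2/2\ge\sqrt\beta\,\lambda/2$. Otherwise, it gives $v^2\ge\lambda^2/8$. By the claim, for some $c_1=c_1(\beta)\in(0,1)$,

$$P\big(I^+\cap O^-=\emptyset,\ w(I^+)\ge c_1\lambda\big)\ge c_1.$$

When $\nu^2<c_1/8$, we also require $\sum_{I^+}w_s^2\le\|w\|^2/2$. By Markov's inequality, this removes probability at most $4\nu^2<c_1/2$.

*The second team.* Fix such an $I^+$. At least $k/3$ individuals remain, so $I^-$ avoids $O^+$ with probability at least $1-6\beta\ge1/2$. Given this, it is uniform in $V'=[k]\setminus(I^+\cup O^+)$, where

$$w(V')=-w(I^+)-|O^+\setminus I^+|<0.$$

We apply (12) to $V'$ in three cases.

- If $\nu^2\ge c_1/8$, then $v\ge c_1^2\lambda/8$.
- If $|O^+\setminus I^+|\ge\|w\|^2/4$, then $v\ge\lambda^2/4\ge\sqrt\beta\,\lambda/4$.
- Otherwise, $\sum_{V'}w_s^2\ge\|w\|^2/4$ and $b<k/4\le3|V'|/4$, so $v\ge\lambda/4$.

The claim applied to $-w$ finishes the proof. ∎

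For the next two lemmas, assume $t\to\infty$ and put $h=\lceil k/\sqrt t\rceil=o(k)$. The first uses positivity to show that only $h$ skills matter individually.

**Lemma 5.** *Fix $K,\kappa,\theta>0$. For large $k$, (8) implies the following. For every positive $p$, there are a set $T$ of size $h$ and a positive vector $\tilde p$, constant outside $T$, such that all but at most $\kappa m$ indices satisfy*

$$|I_i\cap T|\le t/2\quad\text{and}\quad|P_i(p)-P_i(\tilde p)|\le\theta/2.$$

*Proof.* Let $T$ index the $h$ largest coordinates of $p$, and let $g$ be the smallest of these. Obtain $\tilde p$ by replacing the other coordinates by their average $g'\le g$. Then $u=p-\tilde p$ has zero sum, and $\|u\|^2\le\sum_{s\notin T}p_s^2\le kgg'$. By (9), all but $\kappa m/2$ indices satisfy

$$|u(I_i^+)|+|u(I_i^-)|\le(2K/\kappa)\sqrt{tgg'}.$$

The number $|I_i|h/k$ lies in $[2\sqrt t,8\sqrt t]$. By (10), it is within $O(t^{1/4})$ of $|I_i\cap T|$ for all but $\kappa m/2$ indices. For those indices and large $k$, we have $\sqrt t\le|I_i\cap T|\le t/2$, and so

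$$\tilde p(I_i)\ge\max\{\sqrt t\,g,\ tg'\}\ge t^{3/4}\sqrt{gg'}.$$

When both estimates hold, (2) gives

$$|P_i(p)-P_i(\tilde p)|=\frac{|M_i(P(p))u|}{\tilde p(I_i)}\le\frac{2K}{\kappa}\,t^{-1/4}\to0.\qquad∎$$

For $\varepsilon\in(0,1/2)$, call a unit vector *$\varepsilon$-spread* if every closed interval of length $\varepsilon/\sqrt k$ misses more than $\varepsilon k$ of its coordinates.

**Lemma 6.** *There is $D=D(\varepsilon)\ge1$ such that the following holds for each fixed $\eta>0$ and all large $k$. Let $x$ be $\varepsilon$-spread, $|T|=h$, and $y\in[0,1]$. Condition a random comparison on its team sizes and on $I^+\cap T$ and $I^-\cap T$, where $|I\cap T|\le t/2$. Then*

$$P\big(|x(I^+)-y\,x(I)|\le3\eta\nu\big)\le D\eta.$$

*Proof.* Let $L^-$ and $L^+$ index the $\lfloor\varepsilon k/2\rfloor+1$ smallest and largest coordinates of $x$. Since $x$ is spread, values on $L^+$ exceed values on $L^-$ by more than $\varepsilon/\sqrt k$. For large $k$, both sets have at least $\varepsilon k/4$ members outside $T$.

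Each team still needs at least $t/2$ members from outside $T$. Draw the first $\lfloor\varepsilon t/8\rfloor$ members of the two teams in pairs, and then draw the rest. Call a pair *active* if it has one member in $L^+$ and the other in $L^-$. The pairs use at most $\varepsilon k/8$ individuals, so each is active with conditional probability at least $(\varepsilon/8)^2$. Hence, with probability $1-o(1)$, there are $N\ge2^{-11}\varepsilon^3t$ active pairs.

Condition on everything except which member of each active pair joins $I^+$. These $N$ choices are independent fair coins, and $x(I)$ is fixed. Changing any one choice changes $x(I^+)$ by more than $\varepsilon/\sqrt k$. By the Littlewood-Offord theorem of Erdős [5], $x(I^+)$ falls in any interval of that length with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$.

An interval of length $6\eta\nu$ is covered by at most $6\eta\sqrt t/\varepsilon+1$ such intervals. The required probability is therefore at most a constant depending on $\varepsilon$ times $\eta$, plus $o(1)$. ∎

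### 4.3 Proof of Proposition 1

Put $\kappa=\delta/20$, so that $(1-5\kappa)(1+\delta)\ge1+\delta/2$. Take any $\beta\le1/16$ with $4\beta+K\sqrt\beta\le\kappa$, and let $c_0$ be given by Lemma 4. We choose $\varepsilon\le c_0^2/(32K)$, then $C$, and then $\eta$ below.

Scale each centered $u$ so that $x=\bar u$ is a unit vector. We will find two events of probability $1-o(1)$ which, together with (8), imply (7).

**Case 1: $m=Ck$, or $t\to\infty$ and $x$ is not $\varepsilon$-spread.** Consider the triples $(x,O^+,O^-)$ arising in this case. Choose a finite subset $\mathcal N$ of them such that every triple has a representative $(\tilde x,O^+,O^-)\in\mathcal N$ with $\|x-\tilde x\|\le4\varepsilon$.

The usual volume bound always allows $|\mathcal N|\le(9/\varepsilon)^k$. In the second alternative we can do better. There are only $e^{o(k)}$ choices of $O^\pm$, since $j=o(k)$. Also, $x$ is within $\varepsilon$ of the subspace of vectors constant outside some set of size $\lfloor\varepsilon k\rfloor$. Covering the unit balls of these subspaces gives

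$$|\mathcal N|\le e^{o(k)}(e/\varepsilon)^{\varepsilon k}(3/\varepsilon)^{\varepsilon k+1}.$$

Taking $\varepsilon$ small and then $C$ large, we obtain $|\mathcal N|\le e^{c_0m/16}$ in both alternatives for large $k$.

By Lemma 4 and the Chernoff bound, a fixed triple satisfies (11) for fewer than $c_0m/2$ indices with probability at most $e^{-c_0m/8}$. Thus, w.h.p., every triple in $\mathcal N$ satisfies (11) for at least $c_0m/2$ indices.

By (9), all but $c_0m/4$ indices satisfy

$$|(x-\tilde x)(I_i^+)|+|(x-\tilde x)(I_i^-)|\le16K\varepsilon\nu/c_0\le c_0\nu/2.$$

Moreover, $u\ge x$ outside $O^-$, and $u\le x$ outside $O^+$. Hence at least $c_0m/4$ indices satisfy

$$u(I_i^+)\ge c_0\nu/2,\qquad u(I_i^-)\le-c_0\nu/2.$$

For these indices, $M_i(P(p))u\ge c_0\nu/2$ for every positive $p$.

**Case 2: $t\to\infty$, $m=\lceil(1+\delta)k\rceil$, and $x$ is $\varepsilon$-spread.** Put $\theta=\kappa\eta/K$, where $\eta\le1/D$. Let $\mathcal N'$ be a $\theta$-net within the set of $\varepsilon$-spread unit vectors of zero sum, with $|\mathcal N'|\le(3/\theta)^k$.

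Fix $T$ of size $h$. Condition on all team sizes and all intersections $I_i^\pm\cap T$. The comparisons remain independent. For a positive $\tilde p$ constant outside $T$, the vector $P(\tilde p)$ depends only on the conditioned information and on the $h+1$ values describing $\tilde p$. Let $\tilde y$ be $P(\tilde p)$ rounded down to multiples of $\theta/2$.

The vector $\tilde y$ is determined by which of the inequalities

$$\tilde p(I_i^+)\ge(r\theta/2)\,\tilde p(I_i),\qquad i\le m,\quad r=1,\dots,\lfloor2/\theta\rfloor,$$

hold. These are $Q=O(k)$ homogeneous linear inequalities in $h+1=o(k)$ variables. By Sauer's lemma [18], they have at most $\sum_{r\le h+1}\binom Qr=e^{o(k)}$ truth patterns. So $\tilde y$ belongs to a list of $e^{o(k)}$ vectors that is fixed by the conditioning.

For $\tilde y$ in this list and $\tilde x\in\mathcal N'$, call $i$ *small* if

$$|I_i\cap T|\le t/2\quad\text{and}\quad|M_i(\tilde y)\tilde x|\le3\eta\nu.$$

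By Lemma 6, the conditional probability that at least $(1-5\kappa)m$ indices are small is at most $2^m(D\eta)^{(1+\delta/2)k}$. Take a union bound over $\tilde y$ and $\tilde x$, remove the conditioning, and sum over the $e^{o(k)}$ sets $T$. As $m\le2k$, the total is at most

$$e^{o(k)}\Big(\frac{12KD^2}{\kappa}\,\eta^{\delta/2}\Big)^k.$$

This tends to zero for small enough $\eta$. Hence, w.h.p., every choice of $(T,\tilde y,\tilde x)$ has more than $5\kappa m$ indices that are not small.

Now take $p$ and $u$. Choose $T$ and $\tilde p$ by Lemma 5, form $\tilde y$, and choose $\tilde x\in\mathcal N'$ within $\theta$ of $x$. Discard the following four sets of indices:

1. Those for which $I_i$ meets $O^+\cup O^-$. By (10), there are at most $(4\beta+K\sqrt\beta)m\le\kappa m$.
2. The at most $\kappa m$ exceptions in Lemma 5.
3. Those with $|x(I_i)|>K\nu/\kappa$. By (9), there are at most $\kappa m$.
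4. Those with $|(x-\tilde x)(I_i^+)|+|(x-\tilde x)(I_i^-)|>\eta\nu$. By (9), there are at most $\kappa m$.

For every remaining index, $u=x$ on $I_i$ and $|P_i(p)-\tilde y_i|\le\theta$. Therefore

$$|M_i(P(p))u-M_i(\tilde y)\tilde x|\le\theta|x(I_i)|+|M_i(\tilde y)(x-\tilde x)|\le2\eta\nu.$$

At least $\kappa m$ remaining indices are not small. They have $|I_i\cap T|\le t/2$, so $|M_i(\tilde y)\tilde x|>3\eta\nu$, and hence $|M_i(P(p))u|\ge\eta\nu$.

Taking $c=\min\{c_0/4,\kappa,\eta\}$ proves the proposition. ∎

## 5 Application to Multi-class Probability Estimates

For a data instance, let $\pi_s$ be the probability of class $s$. A binary classifier trained on $I_i^+$ against $I_i^-$ supplies an estimate $y_i$ of $P_i(\pi)$. Two random codes from [1] are studied in [9]. The "dense" code splits all classes into two halves. The "sparse" code independently places each class in $I_i^+$, in $I_i^-$, or in neither, with probabilities $1/4$, $1/4$ and $1/2$.

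The dense code satisfies Assumption 1 with $t=\lfloor k/2\rfloor$. The sparse code satisfies it with $t=\lceil k/6\rceil$ after conditioning on all team sizes lying in $[t,2t]$. This event holds w.h.p. for $m=O(k)$.

By Lemma 1, a code with fewer than $k-1$ binary problems determines no positive probability vector. For large $k$, this includes the codes of length $O(\log k)$ used in [9]. We show that slightly more than $k$ problems already give stable recovery. For the dense code, $P$ is linear on the simplex, and such bounds are familiar from random matrix theory [12]. For the sparse code, $P$ is not linear.

Consider the following problem, which is a linear program:

$$\min_p\ \sum_{i=1}^m|p(I_i^+)-y_i\,p(I_i)|\qquad\text{subject to }p\ge0,\ \ p([k])=1.\tag{13}$$

**Theorem 5.** *Fix $\alpha,\delta,\zeta\in(0,1)$. Under Assumption 1, suppose $t\ge\alpha k$ and $m=\lceil(1+\delta)k\rceil$. There is $L=L(\alpha,\delta,\zeta)$ such that, for large $k$, with probability at least $1-\zeta$, the following hold for every positive probability vector $\pi$ and every $y\in[0,1]^m$.*

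*(a) Every solution $\hat p$ of (13) satisfies*

$$\|\hat p-\pi\|\le\frac Lm\sum_i|y_i-P_i(\pi)|.$$

*(b) With equal weights in (5), every positive probability vector $\hat p$ with $l_0(\hat p)\le l_0(\pi)$ satisfies*

$$\|\hat p-\pi\|^2\le\frac{L^2}m\sum_i\mathrm{KL}(y_i\|P_i(\pi)).$$

*Proof.* Apply Proposition 1 with $K=18/\zeta$ and $\beta<\alpha$. Then $j=0$, so clipping changes nothing, and every nonzero vector of zero sum is centered. Since $M(P(\pi))\pi=0$, (7) gives, for every probability vector $\hat p$,

$$c^2\sqrt\alpha\,\|\hat p-\pi\|\le\frac1m\sum_i|M_i(P(\pi))\hat p|.\tag{14}$$

Put $L=2/(c^2\sqrt\alpha)$.

For (a), we have $|M_i(P(\pi))\hat p|\le|M_i(y)\hat p|+|y_i-P_i(\pi)|$. By optimality and (2),

$$\sum_i|M_i(y)\hat p|\le\sum_i|M_i(y)\pi|\le\sum_i|y_i-P_i(\pi)|.$$

Substituting into (14) proves (a).

For (b), let $\Delta$ be the average of $\mathrm{KL}(y_i\|P_i(\pi))$. By assumption, the average of $\mathrm{KL}(y_i\|P_i(\hat p))$ is at most $\Delta$. By (2), the right side of (14) is at most the average of $|P_i(\hat p)-P_i(\pi)|$. Pinsker's inequality and the triangle inequality bound this by $\sqrt{2\Delta}$. ∎

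No independence among the errors of the binary classifiers is needed. If instead each $y_i$ is the winning fraction in $n$ independent games, then on a design with property (a) we obtain $E\|\hat p-\pi\|^2\le L^2/(4n)$ for every positive $\pi$.

In summary, random teams of comparable size determine all individual skills essentially as soon as the two counting obstructions disappear. Three quantitative questions remain open. We have not found the order of the $o(k)$ excess in Theorem 4, the accuracy $\gamma$ in Theorem 3 is not explicit, and the error bounds in Theorem 5 are proved only for teams of size proportional to $k$.
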